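\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{Task Memory for Attention: A Tight Memory--Pass Trade-off for Parallel Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer can be trained on many prediction tasks at once, and a suitable attention mask evaluates all of them in one forward pass. How fast can the best choice of tasks generate? This paper answers the question in terms of one parameter, the number $s$ of bits of memory used to turn a sample into the model's input. Consider a model that predicts optimally, with polynomially many positions and $O(\log n)$ bits of output precision. We prove that the optimal number of passes for generating $n$ bits from an arbitrary distribution is $\sqrt{n/(s+1)}\cdot n^{\pm o(1)}$, for every $0\le s\le n$. The upper bound comes from a new task family, Keyed Block Tasks, which is polynomially faster than every family of masking tasks once $s\ge n^{\Omega(1)}$. The lower bound holds for every mask and every choice of labels. It covers masking, uniform and Gaussian noise, insertions and deletions, and all adaptive combinations of them. For masking it remains true when the outputs are exact.
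\end{abstract}

\section{Introduction}

The attention mask decides which predictions a Transformer makes in one forward pass, and the training task decides what those predictions mean. Together they determine how many sequential passes are needed to generate a sequence.

One line of work enlarges the set of available tasks. Masked language modeling \cite{BERT} and two-stream attention \cite{XLNet} predict tokens from contexts other than prefixes. Li and Guo \cite{LG} describe the information flow of any mask by a Hasse diagram, and they show how to merge a family of tasks into a single pass. Their examples include a block-generation mask, and a mask whose inputs are aggregates of several tokens. Their method takes the task family as given, and they name the design of better families as a direction for future work.

A second line fixes the tasks and counts the passes. Suppose that a model returns the law of any token given any set of other tokens, and that polynomially many such queries fit in a round. Anari, Gao and Rubinstein \cite{AGR} showed that $\widetilde O(n^{2/3})$ rounds suffice to generate $n$ tokens, and that $\widetilde\Omega(n^{1/3})$ rounds are necessary, even for bits. Anari et al.\ \cite{Auto} lowered the upper bound to $\widetilde O(\sqrt n)$ and proved an analogue for Gaussian diffusion. There are further lower bounds for Gaussian diffusion with approximate scores \cite{KW}, for the number of queries in masked diffusion \cite{CW}, and for adaptive unmasking rules \cite{WLLL}.

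Each of these lower bounds concerns one way of corrupting the sample, so a different task family might avoid it. Conversely, they do not say what a family must contain in order to be faster than $\sqrt n$.

This paper treats the task family itself as the variable. We say that a task has \emph{memory} $s$ if its input is produced by a randomized machine that reads the sample once and keeps $s$ bits. Masks and labels are unrestricted. Let $R(n,s)$ be the least number of passes with which tasks of memory $s$ can generate from every distribution on $\{0,1\}^n$. Our main result, Theorem~\ref{thm:tradeoff}, states that
\[
 \sqrt{\frac{n}{s+1}}\,(\log n)^{-O(\log\log n)}\;\le\;R(n,s)\;\le\;O\Big(\sqrt{\frac{n}{s+1}}\,\log n\Big).
\]
Thus the square-root barrier can be broken, but only by tasks with large memory, and halving the number of passes costs about four times the memory. All the usual corruption processes have $s=O(\log n)$. As a case study, we also raise the lower bound of \cite{AGR} for bits to $n^{1/2-o(1)}$ in their model with exact answers (Theorem~\ref{thm:exact}). As in \cite{AGR,Auto}, the sampler learns about the distribution only through the predictions of the model. The results do not concern generators that have the distribution built into them.

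Several ideas in the proofs come from earlier work. Hiding levels behind staggered thresholds is due to \cite{KUW,AGR}. Our trees of random codes resemble Derrida's generalized random energy model \cite{Derrida}, and we analyze them with size-biased paths \cite{LPP}. The new ingredient of the lower bound is a tower of such trees with randomized costs, which keeps the thresholds staggered under observations of bounded memory. The upper bound follows \cite{Auto} in using a random order, dyadic blocks, rejection of whole blocks, and the pinning argument of \cite{Montanari,RT}. It adds random codebooks, as in channel simulation \cite{HJMR}, and isolation by pairwise independent hashing \cite{VV}. The treatment of exact answers adapts an elimination idea from \cite{WY,CM}.

\section{Characterization}
\label{sec:char}

This section describes what a forward pass can reveal under an arbitrary mask. We then build a random distribution with many levels and prove that each pass uncovers at most one of them.

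Throughout, $n$ is large, $0\le s\le n$, and $\log$ has base $2$. For a measure $M$ on $\{0,1\}^n$ we write $M(\phi)=\sum_xM(x)\phi(x)$.

\subsection{Tasks, Memory and Queries}

\begin{definition}[Training Task and Its Memory]
A training task on samples $x\in\{0,1\}^n$ consists of a finite set of positions, an attention mask on them, a random input sequence $\mathcal W(x)$, and a label $\mathcal V_o(x)\in[0,1]$ for some positions $o$. It has \emph{memory} $s$ if $\mathcal W(x)$ is produced by a randomized machine with $2^s$ states that reads $x_1,\dots,x_n$ in order. On reading $x_i$, the machine changes its state and fills a prescribed set of positions, by a rule that may depend on $i$.
\end{definition}

Labels are arbitrary functions of $x$. A categorical label is represented by the indicators of its values.

\begin{definition}[Query]
A function $\phi:\{0,1\}^n\to[0,\infty)$ has memory $s$ if
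\begin{equation}\label{eq:memory}
 \phi(x)=A_1(x_1)A_2(x_2)\cdots A_n(x_n),
\end{equation}
where the $A_i(x_i)$ are nonnegative matrices with at most $2^s$ rows and columns, $A_1$ has one row, and $A_n$ has one column. A \emph{query} of memory $s$ is a pair $(\phi,f)$ with such a $\phi$ and any $f:\{0,1\}^n\to[0,1]$. Its \emph{value} under a distribution $\mu$ is $\mu(\phi f)/\mu(\phi)$, or $1/2$ if $\mu(\phi)=0$.
\end{definition}

\begin{lemma}[A Pass Is a Batch of Queries]
\label{lem:pass}
Consider a task of memory $s$, with any mask, and let $x\sim\mu$. On each input, the output at a labeled position that minimizes the expected cross-entropy is the value of a query of memory $s$.
\end{lemma}

\begin{proof}
The output at $o$ depends only on the inputs in the set $\mathcal D$ of positions that lie in or below the class of $o$ in the Hasse diagram \cite{LG}. The optimal output on input $y$ is therefore $\E[\mathcal V_o(x)\mid\mathcal W_{\mathcal D}=y_{\mathcal D}]$. This is the value of $(\phi,\mathcal V_o)$ for $\phi(x)=\Pr[\mathcal W_{\mathcal D}=y_{\mathcal D}\mid x]$. To obtain \eqref{eq:memory}, let $A_i(x_i)_{\sigma,\sigma'}$ be the probability that the machine moves from $\sigma$ to $\sigma'$ and writes tokens that agree with $y$ on $\mathcal D$. Fix the initial state and sum over the final state. For continuous tokens, use densities.
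\end{proof}

Conversely, any finite family of tasks can be merged and evaluated in one pass \cite{LG}. This leads to the following model.

\begin{definition}[Sampler]
An \emph{$(s,p,b)$-sampler} is a randomized algorithm that asks at most $p$ queries of memory $s$ in total and then outputs a string in $\{0,1\}^n$. The queries are grouped into \emph{passes}, and each may depend on the answers from earlier passes. A query of value $a$ is answered with $b$ bits of precision, by $2^{-b}\lfloor2^ba+U\rfloor$, where $U$ is an independent uniform number in $[0,1)$. The \emph{error} of the sampler on $\mu$ is the total variation distance between its output and $\mu$.
\end{definition}

The sampler may choose new tasks and masks in every pass, and its own computation is unlimited.

\subsection{The Hard Distribution}
\label{sec:hard}

Consider a tree of nested random codes in which deeper nodes cost more bits to specify. Suppose that an observation gives the same amount of information about every level. Then the logarithm of the posterior weight is strictly concave along a path, and only one level at a time can be close to becoming visible.

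A well-chosen observation violates this assumption. It leaves part of the sample ambiguous, in such a way that deep levels resolve the ambiguity and gain more information than shallow ones. To prevent this, we let the codes constrain paths in smaller trees of the same kind. The costs in those trees are random, so the observation cannot choose the depth at which an ambiguity is resolved. Repeating the step gives a tower of trees.

Fix an integer $\kappa\ge\log^3n$ and put $P=2^\kappa$. Thus $n^{O(\log\log n)}=P^{o(1)}$. Let $D$ be the least power of two with $D\ge300\kappa$. We assume that $n\ge2D^3(s+1)$. Let $G_1\ge D$ be the largest power of two with $2D(s+1)G_1^2\le n$. Let $G_{j+1}$ be the largest power of two with $G_{j+1}^2\le G_j$, and let $J\le1+\log\log n$ be the last index with $G_J\ge D$. Put $r_0=1$ and, for $1\le j\le J$,
\[
 \Delta_j=(s+1)G_j,\qquad\Gamma_j=100\kappa\Delta_j,\qquad
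 F_j=\begin{cases}D,&j=1,\\G_j,&j\ge2,\end{cases}\qquad r_j=\frac{F_jr_{j-1}}{D}.
\]
In particular $r_1=1$. Since $r_j\le G_2\cdots G_J\le G_1$, we have for $j\ge1$
\begin{equation}\label{eq:params}
 F_{j+1}\Delta_{j+1}\le\Delta_j,\qquad\Delta_{j+1}r_{j+1}\le\Delta_jr_j,\qquad D\Delta_jr_j^2\le n/2.
\end{equation}
Moreover $G_j/G_{j+1}\le2G_{j+1}$ and $G_J<2D^2$, which give
\begin{equation}\label{eq:height}
 r_J=\frac{G_2\cdots G_J}{D^{J-1}}\ge\frac{G_1}{(2D)^{J+1}}\ge\sqrt{\frac{n}{s+1}}\;\kappa^{-O(\log\log n)}.
\end{equation}

\begin{definition}[Units and Their Trees]
A \emph{unit} is an interval of coordinates. The top unit is $\{1,\dots,n\}$ and has tier $J$. A unit of tier $j\ge1$ is split into $F_j$ consecutive \emph{subunits} of tier $j-1$. There are at most $DG_1$ units of tier $0$, and we give each of them at least $2\Delta_1$ coordinates.

Each unit of tier $j$ has a rooted tree of height $r_j$. Every nonroot node $v$ has a \emph{step probability} $q(v)$, and these sum to $1$ over the children of a node.
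\begin{itemize}
\item In tier $0$, the leaves are the binary strings on the unit, with equal step probabilities.
\item In tier $j\ge1$, a node of depth $k-1$ has $2^{\Gamma_j(r_j+k)+z}$ children of \emph{type} $z$, for each integer $0\le z<\kappa\Delta_j$. The children of type $z$ equally share a probability $\beta(z)$ proportional to $2^{-z/\Delta_j}$.
\end{itemize}
Write $|v|$ for the depth of $v$, $v_k$ for its ancestor of depth $k$, and $\bar q(v)=q(v_1)\cdots q(v_{|v|})$. Put $\omega(v)=1$ for leaves, $\omega(v)=n^{-3}$ for the other nodes in tiers $j\ge1$, and $\omega(v)=0$ for roots in tier $0$.
\end{definition}

In tier $j\ge1$, a node of depth $k$ and type $z$ has \emph{cost}
\begin{equation}\label{eq:cost}
 -\log q(v)=\Gamma_j(r_j+k)+(1+1/\Delta_j)z-\log\beta(0).
\end{equation}
A node has at most $2^{201\kappa\Delta_jr_j}\le2^{D\Delta_jr_j}/P$ children, so by \eqref{eq:params} the tree has at most $2^n$ nodes. There are at most $n$ units.

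\begin{definition}[Hard Distribution]
For each unit of tier $j\ge1$, each nonroot node $v$ of its tree, and each nonroot node $u$ in the tree of a subunit, draw an independent \emph{link} $X_{v,u}$. It equals $2^{\Delta_j}$ with probability $2^{-\Delta_j}$, and $0$ otherwise. Put
\[
 X(v,u)=\prod_{k=1}^{|v|}\prod_{l=1}^{|u|}X_{v_k,u_l}.
\]
A \emph{configuration} chooses a node $v^g$ in the tree of every unit $g$, with leaves in tier $0$. Those leaves spell a string $x\in\{0,1\}^n$. The \emph{mass} of the configuration is
\[
 \prod_g\omega(v^g)\bar q(v^g)\prod_{c\text{ a subunit of }g}X(v^g,v^c).
\]
Let $M(x)$ be the total mass of the configurations that spell $x$, and let $\mu=M/M(1)$.
\end{definition}

Let $M_t$ be the part of $M$ coming from configurations whose top node has depth at most $t$. It has full support, because all units of positive tier may choose their roots. Let $\cF_t$ be generated by all links except the $X_{v,u}$ with $v$ in the top tree and $|v|>t$. We first show that $\cF_t$ is not enough to produce a sample.

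\begin{lemma}[The Last Level Is Needed]
\label{lem:deep}
For $t<r_J$ there is a set $\cA\subseteq\{0,1\}^n$, depending on the links, such that $\E\mu(\cA)=1-o(1)$ and $\Pr[x\in\cA\mid\cF_t]\le1/n$ for every $x$.
\end{lemma}

\begin{proof}
Call a configuration \emph{full} if all its nodes are leaves, and let $M^*$ be the corresponding part of $M$. Links have mean $1$, so $\E M^*(1)=1$ and $\E(M-M^*)(1)\le(1+n^{-2})^n-1=o(1)$.

For two full configurations, let $k_g$ be the depth of their last common node in unit $g$. They share $k_gk_c$ links between $g$ and a subunit $c$. Draw the two configurations independently according to the step probabilities. Then
\[
 \E M^*(1)^2=\E\prod_{(g,c)}2^{\Delta_gk_gk_c}\le\prod_{(g,c)}\E\,2^{\Delta_gr_gk_c},
\]
where $\Delta_g$ and $r_g$ are the parameters of the tier of $g$. By \eqref{eq:params}, \eqref{eq:cost} and the length of the tier-$0$ units, every step probability in $c$ is at most $2^{-\Delta_gr_g}/P$. Each factor is thus at most $\sum_{k\ge0}P^{-k}\le1+2/P$. Hence $M^*(1)\to1$ in probability.

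Let $\bar M=\E[M^*\mid\cF_t]$ and $\cA=\{x:M^*(x)>n\bar M(x)\}$. Markov's inequality gives the second assertion. Also $M^*(\cA^c)\le n\bar M(\operatorname{supp}M^*)$, so it suffices to show that $\E\bar M(\operatorname{supp}M^*)\le3/P$.

This expectation is the probability of the following event. Draw a full configuration according to the step probabilities, force its $\cF_t$-measurable links to be nonzero, and ask that some full configuration spelling the same string have positive mass. We take a union bound over the second configuration. Define $k_g$ as above, but replace it by $\min(k_g,t)$ in the top unit. For a unit $g$ of positive tier, at most $(2^{D\Delta_gr_g}/P)^{r_g-k_g}$ leaves have a given value of $k_g$. The heights of the subunits of $g$ sum to $Dr_g$. The second configuration therefore uses at least $(r_g-k_g)Dr_g$ unforced links between $g$ and its subunits, each nonzero with probability $2^{-\Delta_g}$. So $g$ contributes a factor of at most $\sum_{k_g}P^{-(r_g-k_g)}$. This is at most $2/P$ for the top unit and at most $1+2/P$ for every other unit.
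\end{proof}

\subsection{Weights and Planted Paths}

A \emph{segment} of \eqref{eq:memory} is an entry of a partial product $A_i(x_i)\cdots A_{i'}(x_{i'})$. Fix, before drawing the links, a finite family of functions of memory $s$. Let $\cS$ be the set of their segments, and assume that
\begin{equation}\label{eq:family}
 \ln|\cS|\le P^{1/100}.
\end{equation}
Let $\phi\in\cS$ be a segment on a unit with $F$ subunits. Summing over the states at the boundaries between subunits gives
\[
 \phi=\sum_\sigma\prod_c\phi_{\sigma,c},
\]
where $\sigma$ takes at most $2^{sF}$ values and $\phi_{\sigma,c}\in\cS$ is a segment on the subunit $c$.

\begin{definition}[Contexts and Weights]
A \emph{context} for a unit $g$ is a pair $(\phi,e)$, where $\phi\in\cS$ is a segment on $g$ and $e$ is a node in the tree of the unit directly above $g$. For the top unit we omit $e$ and read $X(e,v)$ as $1$. For nodes $v$ in the tree of $g$, define recursively
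\[
 Y(v)=\sum_\sigma\prod_cZ_c(\phi_{\sigma,c},v),\qquad
 w(v)=\bar q(v)X(e,v)Y(v),\qquad
 Z_g(\phi,e)=\sum_v\omega(v)w(v).
\]
In tier $0$ we put $Y(v)=\phi(v)$ for leaves. We call $w(v)$ the \emph{weight} of $v$, and we let $W(v)$ be the sum of $\omega w$ over the subtree rooted at $v$.
\end{definition}

For the top unit, $Z_g(\phi)=M(\phi)$.

Fix a unit of tier $j\ge1$ and a context, and condition on all links inside its subunits. The \emph{mark} of a nonroot node $v$ consists of the links $X_{v,u}$ and $X_{e_k,v}$. Marks are independent and identically distributed, and $w(v)$ is determined by the types and marks on the path to $v$. Given those, the weights of the children of $v$ have expected sum $w(v)$. Their actual sum is at most $2^{2D\Delta_jr_j}w(v)$. By \eqref{eq:params}, it follows that
\begin{equation}\label{eq:range}
 n^{-3}w(v)\le W(v)\le2^{n+1}w(v).
\end{equation}

\begin{definition}[Planted Path]
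Let $w(u)>0$, and keep the marks on the path to $u$ fixed. The \emph{planted law} $\Q_u$ draws a leaf $v$ below $u$, together with fresh marks on the path from $u$ to $v$. Its density is $w(v)/w(u)$ with respect to counting measure on leaves and the usual law of the marks. The \emph{drops} of a path are
\[
 d_k=\log w(v_{k-1})-\log w(v_k).
\]
A path from $u$ to a descendant $v$ is \emph{concave} if $d_{k+1}-d_k\ge\Gamma_j/2$ for all $|u|<k<|v|$.
\end{definition}

Under $\Q_u$ the types are independent with law $\beta$, and they are independent of the marks. For any function $\chi$ of the path to depth $k$,
\begin{equation}\label{eq:manytoone}
 \E\Big[\sum_{v\text{ below }u,\ |v|=k}w(v)\chi(v)\ \Big|\ \text{marks on the path to }u\Big]=w(u)\,\E_{\Q_u}\chi(v_k).
\end{equation}

\begin{lemma}[Concentration on Light Paths]
\label{lem:conc}
Condition on the marks of depth at most $k_0$, and fix $k\ge k_0$ and $\theta>0$. For $|v|=k$, let $\chi(v)\in[0,1]$ be determined by the path to $v$ and its marks. Suppose that $\chi(v)=0$ unless $w(v_i)\le\theta$ for all $k_0<i\le k$. Then $S=\sum_{|v|=k}w(v)\chi(v)$ satisfies
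\begin{equation}\label{eq:test}
 \big|\sqrt S-\sqrt{\E S}\big|\le2nP^{1/100}\sqrt\theta
\end{equation}
except with probability $2n\exp(-P^{1/50})$.
\end{lemma}

\begin{proof}
For $k_0\le|u|\le k$, let $S(u)$ be the expectation of the terms below $u$, given the marks on the path to $u$. Put $S_i=\sum_{|u|=i}S(u)$, so that $S_{k_0}=\E S$ and $S_k=S$. For $i>k_0$, condition on the marks of depth less than $i$. Then $S_i$ is a sum of independent terms in $[0,\theta]$, with mean $S_{i-1}$. Bernstein's inequality gives $|\sqrt{S_i}-\sqrt{S_{i-1}}|\le2\sqrt{a\theta}$ except with probability $2\exp(-a)$. Take $a=P^{1/50}$ and sum over $i$.
\end{proof}

A sampler chooses its queries after learning about the links, so we need \eqref{eq:test} for many sums at once. The proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:level} name these sums as \emph{tests}. In a test, $\theta=2^iw(u)$, where $|i|\le2n$ and $u$ is the root or a node of depth $k_0$. We include the tests for all such integers $i$, so that a proof may choose $i$ after seeing the links. There are at most $2^{2n}$ tests per context, and at most $n2^n|\cS|$ contexts.

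Fix $t<r_J$. From now on, whenever the node $e$ of a context, the starting node of a planted path, or a node summed over in a test lies in the top tree, we require its depth to be at most $t$. Let $\cG_t$ be the event that all these tests satisfy \eqref{eq:test}. Then $\cG_t\in\cF_t$, and \eqref{eq:family} gives $\Pr[\cG_t]\ge1-1/P$.

\subsection{Concavity in Every Tier}

Let $\eta_j$ be the largest probability that a planted path in tier $j$ is not concave, over all units, contexts and starting nodes. Since $r_1=1$, we have $\eta_1=0$. We show that concavity in one tier makes each unit respond smoothly to the tier above, and that this gives concavity in the tier above. Write $\nabla^2L(i)=L(i+1)-2L(i)+L(i-1)$.

\begin{lemma}[Smooth Response]
\label{lem:smooth}
Assume $\cG_t$, let $1\le j<J$, and suppose that $\eta_j\le P^{-1/3}$. Fix a unit $g$ of tier $j$ and a context with $Z=Z_g(\phi,e)>0$. Put $\lambda=\Delta_{j+1}$. For $1\le i\le n$ and each nonroot node $v$, draw a fresh link $X^i_v$ equal to $2^\lambda$ with probability $2^{-\lambda}$, and $0$ otherwise. Let
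\[
 Z^{(i)}=\sum_v\omega(v)w(v)\prod_{i'=1}^{i}\prod_{k=1}^{|v|}X^{i'}_{v_k},\qquad L(i)=\log Z^{(i)}.
\]
Tilt the law of the fresh links by the density $Z^{(n)}/Z$. Then, for $1\le i<n$,
\[
 \Pr[\nabla^2L(i)>20\kappa+\lambda]\le\epsilon_j,\qquad
 \Pr[\nabla^2L(i)>20\kappa]\le\frac{8\lambda}{\Delta_j}+\epsilon_j,
\]
where $\epsilon_j=n^{O(1)}(\eta_j+P^{-2/5})$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_j$ and $\pi(v)=\omega(v)w(v)/Z$. The tilted law is obtained by drawing $U\sim\pi$ and forcing all fresh links on the path to $U$ to be nonzero.

By \eqref{eq:range} there is a test threshold $\theta$, taken relative to the root, with $Z/P\le\theta<2Z/P$. Call a node \emph{heavy} if its weight exceeds $\theta$, and \emph{light} otherwise. The \emph{anchor} of $v$ is the deepest node on the path to $v$ that is heavy or is the root. Let $k_0$ denote its depth. For $\tau\in\{\lambda,2\lambda,\dots,n\lambda\}$, let $\cE_\tau$ be the event that $|d_k-\tau|<\lambda$ for some $k_0<k\le|v|$. Let $\cE_{\mathrm{bad}}$ be the event that the path from the anchor to $v$ is not concave.

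\smallskip
\textbf{(1) After its anchor, $U$ looks like a planted path.}
Define a measure $\tilde\pi$ on marked paths by
\[
 \tilde\pi(\cE)=\frac1Z\sum_{u\text{ heavy or root}}w(u)\sum_{k\ge|u|}\E_{\Q_u}\Big[\omega(v_k)\,\one\{v_i\text{ is light for }|u|<i\le k,\ v_k\in\cE\}\Big].
\]
Let $\cE$ be one of $\cE_\tau$, $\cE_{\mathrm{bad}}$ and the sure event. For each $k_0\le k$, use the test in which $\chi(v)$ indicates that $v\in\cE$ and that its anchor has depth $k_0$. Its mean is at most $\sum_uw(u)\le n^3Z$. Summing the tests and using \eqref{eq:manytoone} gives
\begin{equation}\label{eq:pi}
 |\pi(\cE)-\tilde\pi(\cE)|\le P^{-2/5}.
\end{equation}
An event of probability at most $\eta$ under every $\Q_u$ has $\tilde\pi$-measure at most $n^4\eta$. In particular, $\pi(\cE_{\mathrm{bad}})\le n^4\eta_j+P^{-2/5}$.

\smallskip
\textbf{(2) The drops are spread out.}
Let $\mathcal B_k$ be the event that $k_0<k\le|v|$ and $|d_k-\tau|<\lambda$. Define $\mathcal B'_k$ in the same way with the condition $\tau-\lambda<d_k<\tau-\lambda+2\Delta$. Discard the paths whose type at depth $k$ is at least $(\kappa-1)\Delta$. They have $\tilde\pi$-measure at most $2n^4/P$.

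On the rest of $\mathcal B_k$, increase that type by $2\lambda a$, for an integer $0\le a<\Delta/(2\lambda)$. The weights from depth $k$ onward decrease, so those nodes remain light. The measure of the path decreases by a factor of at most $2$. By \eqref{eq:cost}, $d_k$ increases by $2\lambda a(1+1/\Delta)$. The images for different $a$ are therefore disjoint subsets of $\mathcal B'_k$, and
\[
 \tilde\pi(\mathcal B_k)\le\frac{4\lambda}{\Delta}\,\tilde\pi(\mathcal B'_k)+\frac{2n^4}{P}.
\]
A concave path lies in at most one $\mathcal B'_k$, because $\Gamma_j/2>2\Delta$. Hence $\sum_k\tilde\pi(\mathcal B'_k)\le1+P^{-2/5}+n^5\eta_j\le2$. By \eqref{eq:pi}, we obtain $\pi(\cE_\tau)\le8\lambda/\Delta+2P^{-2/5}$.

\smallskip
\textbf{(3) Subtree weights are visible on the path.}
We claim that, except with probability $P^{-1/2}$,
\begin{equation}\label{eq:subtree}
 W(U_k)\le P\max_{k\le l\le|U|}w(U_l)\qquad\text{for all }k\le|U|.
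\end{equation}
Consider a node $u$ with $w(u)<W(u)/P$. By \eqref{eq:range} there is a test threshold $\theta'$, relative to $u$, with $W(u)/P\le\theta'<2W(u)/P$. For each depth, use the test that sums the descendants of $u$ whose path from $u$ has all weights at most $\theta'$. Its mean is at most $w(u)\le\theta'$. These descendants thus have total weight at most $n^{O(1)}P^{1/50}\theta'\le P^{-9/10}W(u)$. If \eqref{eq:subtree} fails at $U_k=u$, then $U$ is one of them. The claim follows from $\sum_uW(u)\le(n+1)Z$.

\smallskip
\textbf{(4) The response is a maximum along the path.}
Let $\tau=i\lambda$ with $0\le i\le n$. We have $\E[Z^{(i)}\mid U]\le\sum_{k\le|U|}2^{\tau k}W(U_k)$, so Markov's inequality bounds $Z^{(i)}$ from above.

For a lower bound, let $W^{(i)}(u)$ be the part of $Z^{(i)}$ coming from the subtree of $u$. Under the untilted law it is nonzero with probability at most $2^{-\tau|u|}$. The probability that $U$ lies in this subtree while $W^{(i)}(u)<2^{\tau|u|}W(u)/P$ is therefore
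\[
 \frac1Z\,\E_{\mathrm{untilted}}\Big[W^{(i)}(u)\,\one\{W^{(i)}(u)<2^{\tau|u|}W(u)/P\}\Big]\le\frac{W(u)}{PZ}.
\]
Summing over $u$, we conclude that, except with probability $(n+2)/P$,
\[
 \Big|L(i)-\max_{k\le|U|}\big(\tau k+\log W(U_k)\big)\Big|\le2\kappa.
\]
By \eqref{eq:range} and \eqref{eq:subtree}, replacing $W$ by $w$ changes the maximum by at most $\kappa$. For $k<k_0$ we have $w(U_k)\le n^3Z\le P^2w(U_{k_0})$. Hence $|L(i)-\psi(i\lambda)|\le5\kappa$, where
\[
 \psi(\tau)=\max_{k_0\le k\le|U|}\big(\tau k+\log w(U_k)\big).
\]
Outside $\cE_{\mathrm{bad}}$ the drops increase, so
\[
 \psi(\tau)=\tau k_0+\log w(U_{k_0})+\sum_{k_0<k\le|U|}\max(\tau-d_k,0).
\]
The drops are more than $2\lambda$ apart. Thus $\psi(\tau+\lambda)-2\psi(\tau)+\psi(\tau-\lambda)$ is at most $\lambda$, and it vanishes outside $\cE_\tau$. Applying the estimate for $L$ at $i-1$, $i$ and $i+1$ proves both assertions.
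\end{proof}

\begin{lemma}[Concavity]
\label{lem:concave}
On $\cG_t$ we have $\eta_j\le P^{-1/3}$ for all $1\le j\le J$.
\end{lemma}

\begin{proof}
We show that $\eta_j\le P^{-1/3}$ implies $\eta_{j+1}\le n^{O(1)}(\eta_j+P^{-2/5})$. Since $\eta_1=0$, induction then gives $\eta_j\le n^{O(J)}P^{-2/5}\le P^{-1/3}$.

Consider $\Q_u$ in a unit of tier $j+1$, and write $F,\Delta,\Gamma$ for the parameters of that tier. Let $Y_\sigma(v)=\prod_cZ_c(\phi_{\sigma,c},v)$, so that $Y=\sum_\sigma Y_\sigma$. The links from the planted path to the subunits can be drawn in two steps. First choose $\sigma$ with probability $Y_\sigma(u)/Y(u)$. Then, independently for each subunit $c$, draw them from the tilted law of Lemma~\ref{lem:smooth} in the context $(\phi_{\sigma,c},u)$. With the notation of that lemma,
\[
 \log Y_\sigma(v_k)=\sum_cL_c(k-|u|).
\]
Given the marks up to depth $k$, the index $\sigma$ has law $Y_\sigma(v_k)/Y(v_k)$. It takes at most $2^{sF}$ values. Hence $0\le\log Y(v_k)-\log Y_\sigma(v_k)\le sF+\kappa$, except with probability $1/P$.

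Fix $\sigma$ and a depth $k$ with $|u|<k<r_{j+1}$. Except with probability $F\epsilon_j$, every $\nabla^2L_c(k-|u|)$ is at most $20\kappa+\Delta$. The events $\nabla^2L_c(k-|u|)>20\kappa$ are independent. By \eqref{eq:params}, their probabilities sum to at most $9$. So fewer than $\kappa$ of them occur, except with probability $9^\kappa/\kappa!\le1/P$.

Outside these exceptions, and since $(s+1)F=\Delta$, the second difference of $\log Y(v_k)$ is at most
\[
 2(sF+\kappa)+20\kappa F+\kappa\Delta\le25\kappa\Delta.
\]
Under $\Q_u$, the term $\log X(e,v_k)$ is linear in $k$. By \eqref{eq:cost}, consecutive costs increase by at least $\Gamma-2\kappa\Delta$. Therefore $d_{k+1}-d_k\ge\Gamma-27\kappa\Delta\ge\Gamma/2$. A union bound over $k$ completes the proof.
\end{proof}

\subsection{One Level per Pass}

\begin{lemma}[One Further Level Predicts a Query]
\label{lem:level}
Condition on $\cF_t$ and assume $\cG_t$. Let $\phi\in\cS$ be a nonzero function on the top unit, and let $f:\{0,1\}^n\to[0,1]$. There is an $\cF_{t+1}$-measurable number $\widehat M(\phi f)$ such that
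\[
 \Pr\Big[|M(\phi f)-\widehat M(\phi f)|>P^{-1/20}M_t(\phi)\Big]\le P^{-1/20}.
\]
\end{lemma}

\begin{proof}
Work in the top tree. Put $Z=M_t(\phi)$, choose a test threshold with $Z/P\le\theta<2Z/P$, and define heavy nodes and anchors as before. The nodes of depth at most $t$ have total weight at most $n^3Z$. By Markov's inequality, except with probability $P^{-1/10+o(1)}$,
\begin{equation}\label{eq:total}
 \sum_vw(v)\le P^{1/10}Z.
\end{equation}
Write $M(\phi f)=\sum_v\omega(v)w(v)f_v$, where $f_v\in[0,1]$ is determined by the marks on the path to $v$. We split the sum into three parts.

The nodes of depth at most $t+1$ give an $\cF_{t+1}$-measurable part.

Next take the deeper nodes $v$ for which every $v_k$ with $k\ge t+2$ is light. Apply Lemma~\ref{lem:conc} with $k_0=t+1$ at each depth. On \eqref{eq:total}, and outside a further event of probability $1/P$, this part is within $P^{-2/5}Z$ of its expectation given $\cF_{t+1}$. Let $\widehat M(\phi f)$ be that expectation plus the first part.

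Each remaining node has a heavy ancestor $v_k$ with $k\ge t+2$. Let $u$ be the anchor of $v_t$. Suppose that $u$ is heavy and that the path from $u$ to $v_k$ is concave. This path has at least two steps, and both its ends have weight above $\theta$. Its second node then has weight above $2^{\Gamma_J/4}\theta>PZ$, which contradicts \eqref{eq:total}. So on \eqref{eq:total} every remaining node of positive weight is \emph{exceptional}: either $u$ is a light root, or the path from $u$ to $v$ is not concave.

For a node $v$ of depth $t$ and positive weight, let $\chi(v)$ be the $\Q_v$-probability that the planted leaf is exceptional. By \eqref{eq:manytoone}, the exceptional nodes have expected total weight at most $n\sum_{|v|=t}w(v)\chi(v)$. Split this sum by the depth $k_0$ of the anchor, and use each piece as a test. By Lemma~\ref{lem:concave}, each test has mean at most $\theta+n^3ZP^{-1/3}$. By \eqref{eq:test}, the expected weight of the exceptional nodes is at most $P^{-1/3+o(1)}Z$. Their weight therefore exceeds $P^{-1/6}Z$ with probability at most $P^{-1/6+o(1)}$. Adding the errors and the failure probabilities proves the lemma.
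\end{proof}

\begin{theorem}[Lower Bound for All Task Families]
\label{thm:lower}
There is a constant $C$ with the following property. Let $\kappa=\lceil\log^3n+1000(b+\log p)\rceil$. Every $(s,p,b)$-sampler that uses
\[
 R\le\sqrt{\frac{n}{s+1}}\;\kappa^{-C\log\log n}
\]
passes has error $1-o(1)$ on some distribution on $\{0,1\}^n$.
\end{theorem}

\begin{proof}
If $n<2D^3(s+1)$, then $R=0$ and a random point mass suffices. Otherwise take the random distribution $\mu$ of Section~\ref{sec:hard}. By \eqref{eq:height}, $R<r_J$.

Fix the sampler's random seed. We may assume that it respects its budgets on every sequence of answers. Over all such sequences it asks at most $p(2^b+1)^p$ queries, and each has at most $n^24^s$ segments. These segments form a family $\cS$ that satisfies \eqref{eq:family} and does not depend on the links.

Define an ideal run as follows. In pass $t+1$, answer a query with $\phi\ne0$ using $\widehat M(\phi f)/\widehat M(\phi)$, clipped to $[0,1]$, in place of its value. Use the same rounding variables as in the real run, and stop with an arbitrary output if $\cG_t$ fails. By induction, the queries of pass $t+1$ are determined by $\cF_t$ and the earlier rounding variables, so Lemma~\ref{lem:level} applies to them.

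Since $M(\phi)\ge M_t(\phi)$, each estimate is within $4P^{-1/20}$ of the true value, except with probability $2P^{-1/20}$. Two numbers at distance $\delta$ are rounded differently with probability at most $2^b\delta$. The two runs therefore differ with probability at most $n/P+p\,2^{b+3}P^{-1/20}=o(1)$.

The ideal output depends on the links only through $\cF_R$. It lies in the set $\cA$ of Lemma~\ref{lem:deep}, for $t=R$, with probability at most $1/n$. Averaging over the seed shows that $\mu(\cA)-\Pr[\text{output}\in\cA\mid\text{links}]$ has expectation $1-o(1)$. Some outcome of the links attains this value.
\end{proof}

\section{Construction}
\label{sec:construction}

This section designs tasks that match Theorem~\ref{thm:lower}. In ordinary block generation, the block is replaced by mask tokens, which carry no information about it. We replace it by an encryption under a short secret key, and train the model to decrypt without the key. At generation time we supply a random ciphertext. The model then compares the decryptions under all keys in a single pass. Notation in this section is independent of Section~\ref{sec:hard}.

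\subsection{Keyed Block Tasks}

Put $b=\lceil6\log n\rceil$ and $\zeta=2^{-b}$, and let $\mathbb F$ be a field with $2^{s+b}$ elements.

\begin{definition}[Keyed Block Task]
Fix a set of known coordinates, a disjoint block of coordinates, and a set of $2^m$ keys in $\mathbb F$, where $0\le m\le s$. Fix also a product distribution $\nu$ on the block whose marginals are multiples of $\zeta$ in $(0,1)$, and sets $E_i\subseteq\mathbb F$ of density $\nu_i(1)$.

The task draws a uniform key $a$ and copies the known coordinates to the input. It replaces each bit $x_i$ of the block by a pair $(\alpha_i,\beta_i)\in\mathbb F^2$, uniform subject to
\[
 \one\{\alpha_ia+\beta_i\in E_i\}=x_i.
\]
The block positions attend to one another and to the known coordinates. Their labels are the bits $x_i$.
\end{definition}

The machine remembers only the key, so the task has memory $m\le s$. A ciphertext assigns to each key $a$ the word $y^a$ with $y^a_i=\one\{\alpha_ia+\beta_i\in E_i\}$. Its likelihood is proportional to
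\begin{equation}\label{eq:keyed}
 \sum_a\frac{\one\{x_{\mathrm{block}}=y^a\}}{\nu(y^a)}.
\end{equation}
For a uniformly random ciphertext, the words $y^a$ are pairwise independent with law $\nu$.

\subsection{Generating One Block}

The sampler generates the coordinates in a uniformly random order $\sigma$. A \emph{plain query} asks for the law of one coordinate, given values for an initial part of this order. It has memory $0$. We replace an answer $0$ by $\zeta$ and an answer $1$ by $1-\zeta$, so the answer stays within $\zeta$ of the true value. The sampler stores these answers and never repeats a plain query. We may therefore regard all of them as fixed in advance. By the chain rule along $\sigma$, they define a distribution $\hat\mu$ within $n\zeta$ of $\mu$ in total variation.

Let $B$ be a power of two within a factor $2$ of $\sqrt{n(s+1)}$. Suppose that $\tau<n$ coordinates have been generated. The \emph{nominal length} at $\tau$ is the largest power of two that divides both $\tau$ and $B$. Let $\ell(\tau)$ be the minimum of this length and $n-\tau$.

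For a word $y$ on the next $|y|\le\ell(\tau)$ coordinates, let $\mu_\tau(y)$ and $\hat\mu_\tau(y)$ be its conditional probabilities under $\mu$ and $\hat\mu$. Let $\nu(y)$ be the product of the answers for its coordinates given only the first $\tau$. Put
\[
 w(y)=\mu_\tau(y)/\nu(y),\qquad\hat w(y)=\hat\mu_\tau(y)/\nu(y).
\]
A \emph{stopping word} is a word that satisfies $\hat w(y)\ge2^{s+4}$ or $|y|=\ell(\tau)$, and has no proper prefix that does so. Every continuation begins with exactly one stopping word.

\begin{lemma}[One Stage]
\label{lem:stage}
Suppose that the generated prefix has positive probability under $\mu$. Three passes and at most $3n^{11}$ queries suffice to draw a stopping word whose law is within $O(n\zeta)$ of $\hat\mu_\tau$.
\end{lemma}

\begin{proof}
Put $\eta=\zeta/16$ and $m(y)=\max(0,\lfloor\log(\eta\hat w(y))\rfloor)$. One more coordinate multiplies $\hat w$ by at most $1/\zeta$, so $m(y)\le s$ for every stopping word.

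The first pass finds $\nu$. The other two passes run $n^{10}$ independent trials in parallel. A trial has three steps.
\begin{enumerate}
\item Choose a block length in $\{1,\dots,\ell(\tau)\}$, a number $m\in\{0,\dots,s\}$, and a ciphertext, all uniformly.
\item If $m=0$, the \emph{candidate} is the only word $y^a$. Otherwise evaluate the Keyed Block Task. If every answer is within $1/(2n)$ of $0$ or $1$, the candidate is the nearest binary word. If not, the trial fails.
\item Use plain queries to compute $\hat w$ on all prefixes of the candidate $y$. If $y$ is a stopping word and $m=m(y)$, accept it with probability $\eta\hat w(y)/2^{m+1}\le1$.
\end{enumerate}
We return the accepted word of the first successful trial.

Fix a stopping word $y$, and condition on the choices $|y|$ and $m=m(y)$ in step 1. If $m=0$, the candidate is $y$ with probability exactly $\nu(y)$. Let $m\ge1$. By a union bound over coordinates, a candidate has positive posterior probability, so it is one of the words $y^a$. Thus the candidate is $y$ with probability at most $2^m\nu(y)$.

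Suppose in addition that $\hat\mu_\tau(y)\le2\mu_\tau(y)$, so that $2^m\le2\eta w(y)$. By \eqref{eq:keyed}, the posterior weight of a key $a$ is proportional to $w(y^a)$. Given $y^a=y$, pairwise independence shows that the other keys have expected total weight at most $2^m$. This total is at most $w(y)/(4n)$ with probability at least $1-8n\eta$. In that case the candidate is $y$, and no other key gives $y$. These events are disjoint for different $a$, so the candidate is $y$ with probability at least $(1-8n\eta)2^m\nu(y)$.

Let $c=\eta/(2\ell(\tau)(s+1))$. We have shown that a trial accepts $y$ with probability at most $c\,\hat\mu_\tau(y)$, and with probability at least $(1-8n\eta)c\,\hat\mu_\tau(y)$ unless $\hat\mu_\tau(y)>2\mu_\tau(y)$. The latter words have $\hat\mu_\tau$-mass at most $2n\zeta$, because $\hat\mu_\tau$ is within $n\zeta$ of $\mu_\tau$. So an accepted word has law within $O(n\zeta)$ of $\hat\mu_\tau$. Finally $c=\Omega(n^{-8})$, so all trials fail with probability $\exp(-\Omega(n^2))$.
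\end{proof}

\subsection{The Memory--Pass Trade-off}

\begin{theorem}[Upper Bound]
\label{thm:upper}
There is a polynomial-time $(s,n^{13},\lceil6\log n\rceil)$-sampler that has error at most $1/n$ on every distribution on $\{0,1\}^n$ and uses $O(\sqrt{n/(s+1)}\,\log n)$ passes in expectation.
\end{theorem}

\begin{proof}
Repeat Lemma~\ref{lem:stage} until $\tau=n$, and stop with an arbitrary output if all trials of a stage fail. Exact stages would produce $\hat\mu$, which reaches a prefix of zero $\mu$-probability with probability at most $n\zeta$. There are at most $n$ stages. Hence, given $\sigma$ and the plain answers, the output is within $O(n^2\zeta)$ of $\mu$.

The stage boundaries are determined by $\sigma$, the plain answers and the output. We may therefore count stages for an exact sample $x\sim\mu$, at an additive cost of $O(n^3\zeta)$ in expectation. Call $\tau\in\{0,\dots,n-1\}$ \emph{bad} if the stopping word of $x$ at $\tau$ is shorter than $\ell(\tau)$.

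Short stopping words with $\hat\mu_\tau>2\mu_\tau$ have $\mu_\tau$-mass at most $n\zeta$. All other short stopping words have $w\ge2^{s+3}$, and hence $\ln w-1\ge(s+1)/2$. Let $K_\tau$ be the relative entropy of $\mu_\tau$ from $\nu$ on the next $\ell(\tau)$ coordinates, in nats. By data processing,
\[ K_\tau\ge\sum_{y\text{ stopping}}\nu(y)\big(w(y)\ln w(y)-w(y)+1\big).
\]
Each term is nonnegative and is at least $\mu_\tau(y)(\ln w(y)-1)$. It follows that
\[
 \Pr[\tau\text{ is bad}]\le\frac{2\,\E K_\tau}{s+1}+n\zeta.
\]

Let $h_k=\E_\sigma H(x_{\sigma(k+1)}\mid x_{\sigma(1)},\dots,x_{\sigma(k)})$ for $k<n$, and put $h_n=0$. This sequence is nonincreasing and lies in $[0,1]$. A true marginal has relative entropy at most $2\zeta$ from its answer. By the chain rule and the symmetry of $\sigma$,
\[
 \E K_\tau\le\sum_{k=\tau}^{\tau+\ell(\tau)-1}(h_\tau-h_k)+2n\zeta\le\ell(\tau)\big(h_\tau-h_{\tau+\ell(\tau)}\big)+2n\zeta.
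\]
Intervals of the same nominal length are disjoint. Summing over the nominal lengths gives $\sum_\tau\E K_\tau\le2B+2n^2\zeta$. The expected number of bad $\tau$ is thus at most $4B/(s+1)+1$.

A stage that is not bad either ends the run, or has nominal length $B$ and preserves it, or at least doubles the nominal length. So the number of stages is at most $n/B+1$ plus $1+\log B$ times the number of bad $\tau$. The choice of $B$ gives the theorem.
\end{proof}

Let $R(n,s)$ be the least $R$ for which some $(s,n^{13},\lceil6\log n\rceil)$-sampler with at most $R$ passes has error at most $1/3$ on every distribution on $\{0,1\}^n$.

\begin{theorem}[Memory--Pass Trade-off]
\label{thm:tradeoff}
Uniformly for $0\le s\le n$,
\[
 \sqrt{\frac{n}{s+1}}\,(\log n)^{-O(\log\log n)}\le R(n,s)\le O\Big(\sqrt{\frac{n}{s+1}}\,\log n\Big).
\]
The lower bound remains true with $2^{(\log n)^{O(1)}}$ queries and $(\log n)^{O(1)}$ bits of precision.
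\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $\kappa=(\log n)^{O(1)}$. For the upper bound, stop the sampler of Theorem~\ref{thm:upper} after four times its bound on the expected number of passes. This adds at most $1/4$ to the error.
\end{proof}

\section{Case Studies}

This section locates familiar designs on the trade-off. We first consider existing masks and corruption processes. We then remove the limit on precision for masking tasks.

\subsection{Causal, Block Two-Stream and Butterfly Tasks}

Causal and masked language modeling, and the Block Two-Stream tasks of \cite{LG}, use only copies of tokens and placeholders. They have memory $0$. The Butterfly tasks of \cite{LG} also use the average of the two neighbors of a token. Remembering the last two bits suffices to produce it, so they have memory $2$.

By Theorem~\ref{thm:tradeoff}, generation from any of these families needs $n^{1/2-o(1)}$ passes in the worst case. This remains true after repeating tokens, changing the Hasse diagram, or adding arbitrary auxiliary labels, as long as the number of outputs is polynomial.

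\subsection{Diffusion and Edit Tasks}

Any process that corrupts the coordinates independently has memory $0$. This includes uniform and Gaussian noise, with a separate noise level for each coordinate. Marginals under an arbitrary external field, where $\phi(x)=\exp(\sum_ih_ix_i)$, are also queries of memory $0$.

Insertions, deletions and the replacement of spans produce a string $y$ whose positions are not aligned with those of $x$. Suppose that the process has $O(\log n)$ bits of memory, that $y$ has polynomial length, and that the model sees all of $y$. Add to the state the number of symbols written so far. The proof of Lemma~\ref{lem:pass} then shows that the likelihood of $y$ has memory $O(\log n)$.

One random distribution is therefore hard for all these processes together. A sampler that has models for all of them and switches between them adaptively still needs $n^{1/2-o(1)}$ passes.

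\subsection{Masking Tasks with Exact Outputs}

A \emph{subcube} $C$ is described by a word in $\{0,1,*\}^n$. The counting oracle of \cite{AGR} returns $\mu(C)$ exactly, and a conditional marginal is a quotient of two such numbers. Rounding can no longer hide the small errors in Lemma~\ref{lem:level}, so we hide them by perturbing the distribution. The perturbation must affect every linear combination of the queries, including combinations with heavy cancellation.

Put $\gamma=1/(2\log n)$. Call a measure $N$ of full support \emph{smooth} if changing one symbol of a subcube changes its mass by a factor of at most $n^2=2^{1/\gamma}$. For a real function $\phi$, define
\[
 \Phi_N(\phi)=\inf\Big\{\sum_C\big(|c_C|\,N(C)\big)^\gamma:\ \phi=\sum_Cc_C\one_C\Big\}.
\]
This function is subadditive, continuous and homogeneous of degree $\gamma$. It satisfies $N(|\phi|)\le\Phi_N(\phi)^{1/\gamma}$.

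For a set $S$ of coordinates and $y,z\in\{0,1\}^S$, the corresponding \emph{edit} is the operator
\[
 (E\phi)(x)=\one\{x_S=z\}\,\phi(x\text{ with }x_S\text{ replaced by }y).
\]
Fix $p\ge2$, put $h=\lceil\log_{3/2}p\rceil$, and let $m\le(4n+1)^h$ be the number of edits with $|S|\le h$. Let $a_N(\phi)\in\mathbb R^m$ list the numbers $N(E\phi)$ over these edits.

\begin{lemma}[Edits Detect Sparse Combinations]
\label{lem:edit}
If $N$ is smooth and $\phi$ is a linear combination of at most $p$ subcube indicators, then
\[
 \|a_N(\phi)\|_2\ge2^{-O(h\log^2n)}\,\Phi_N(\phi)^{1/\gamma}.
\]
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_N$ and assume that $\phi\ne0$. Let $\alpha_i$ be the most frequent symbol at coordinate $i$ among the terms of $\phi$. If $\alpha_i\ne*$, let $\Pi_i$ be multiplication by $\one\{x_i=\alpha_i\}$. If $\alpha_i=*$, let $\Pi_i$ substitute an independent uniform bit $\xi_i$ for $x_i$.

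The operator $I-\Pi_i$ kills at least a third of the terms, and it maps every other term to a multiple of one subcube indicator. It is one edit, or the difference of two edits, on coordinate $i$. Also $\E\Phi(\Pi_i\psi)\le\Phi(\psi)$ for every fixed $\psi$. Indeed, multiplication only shrinks subcubes. Substitution kills a subcube that fixes $x_i$ with probability $1/2$, and otherwise at most doubles its contribution, by smoothness.

As long as $\Phi((I-\Pi_i)\phi)\ge\Phi(\phi)/(4n)$ for some $i$ and $\xi_i$, replace $\phi$ by $(I-\Pi_i)\phi$ and recompute $\alpha$. This stops after at most $h$ steps, at a function $\phi'$ with $\Phi(\phi')\ge(4n)^{-h}\Phi(\phi)$. Now
\[
 \phi'=\Pi_1\cdots\Pi_n\phi'+\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)\phi'.
\]
For some choice of the bits $\xi_i$, the last sum has $\Phi$-value at most $\Phi(\phi')/4$. The first term is a multiple of the indicator of the subcube $\alpha$, and its $\Phi$-value is at least $3\Phi(\phi')/4$. Hence
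\[
 |N(\phi')|\ge\big(\tfrac34\Phi(\phi')\big)^{1/\gamma}-\big(\tfrac14\Phi(\phi')\big)^{1/\gamma}\ge\big(\tfrac12\Phi(\phi')\big)^{1/\gamma}.
\]
A product of edits is an edit or zero. So $N(\phi')$ is a signed sum of at most $2^h$ entries of $a_N(\phi)$, and the lemma follows.
\end{proof}

\begin{theorem}[Exact Outputs]
\label{thm:exact}
There is a constant $C'$ with the following property. Every randomized algorithm that asks for at most $p$ exact subcube probabilities, in
\[
 R\le\sqrt n\,(\log np)^{-C'\log\log n}
\]
rounds, has error $1-o(1)$ on some distribution on $\{0,1\}^n$.
\end{theorem}

\begin{proof}
Count the whole cube among the queries of the first round, increasing $p$ by one. Use the construction of Section~\ref{sec:hard} with $s=0$ and $\kappa=\lceil\log^5(np)\rceil$. As in Theorem~\ref{thm:lower}, we may assume that it is defined and that $R<r_J$.

\smallskip
\textbf{(1) The perturbed distribution.}
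Obtain $N$ and $N_t$ from $M$ and $M_t$ by flipping each bit independently with probability $n^{-2}$. Both measures are smooth. Moreover $N(C)=M(\phi_C)$ for a function $\phi_C$ of memory $0$. We let $\cS$ consist of the segments of these $3^n$ functions.

Let $g\in\mathbb R^m$ be a standard Gaussian vector, and consider the measure
\[
 \phi\longmapsto nm^2N(\phi)+\sum_E(m+g_E)N(E\phi)=\langle a_N(\phi),c+g\rangle.
\]
Here $c$ is a fixed vector with $\|c\|_2\le m^4$. With probability at least $1-1/m$ we have $\|g\|_2\le m$. The measure is then positive, and its normalization $\mu'$ is within $O(1/n)$ of $\mu$. We give the algorithm the unnormalized masses, from which it can compute its answers for $\mu'$.

\smallskip
\textbf{(2) Resampling the deep levels changes little.}
Condition on $\cF_t$, assume $\cG_t$, and fix a space $V$ spanned by at most $p$ subcube indicators. Let $N'$ be a conditionally independent copy of $N$ given $\cF_{t+1}$. By Lemma~\ref{lem:level}, $|N(C)-N'(C)|\le2P^{-1/20}N_t(C)$ except with probability $2P^{-1/20}$. Also $\E N(C)\le n^4N_t(C)$. H\"older's inequality now gives $\E|N(C)-N'(C)|^\gamma\le O(P^{-\gamma/20})N_t(C)^\gamma$. Hence, for every fixed $\psi$,
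\begin{equation}\label{eq:moment}
 \E|N(\psi)-N'(\psi)|^\gamma\le O(P^{-\gamma/20})\,\Phi_{N_t}(\psi).
\end{equation}

Choose a basis $(\phi_i)$ of $V$ with the largest determinant in the compact set $\{\phi\in V:\Phi_{N_t}(\phi)\le1\}$. By Cramer's rule, every element of this set has coefficients in $[-1,1]$. Smoothness gives $\Phi_{N_t}(E\phi_i)\le2^h$ for each edit. By \eqref{eq:moment} and Markov's inequality, all the numbers $|N(E\phi_i)-N'(E\phi_i)|$ are at most $P^{-1/40}$, except with probability $O(pm2^hP^{-\gamma/40})\le n^{-2}$. Since $N_t\le N$, Lemma~\ref{lem:edit} then yields
\begin{equation}\label{eq:close}
 \|a_N(\phi)-a_{N'}(\phi)\|_2\le\delta\,\|a_N(\phi)\|_2\quad\text{for all }\phi\in V,\qquad\delta=P^{-1/50}.
\end{equation}

\smallskip
\textbf{(3) The ideal run.}
Fix the algorithm's seed. Given $N$, the answers are linear measurements of $g$. Each query is a function of earlier answers, so the new answers in a round have the usual Gaussian conditional law given the old ones. In round $t+1$ of the ideal run, we use this conditional law for a fresh copy $N'$ as in part (2). It is well defined because $a_{N'}$ is injective on the span of the queries, by Lemma~\ref{lem:edit}. By induction, the ideal transcript after $t$ rounds is independent of the links given $\cF_t$. Part (2) therefore applies to the span $V$ of all queries up to round $t+1$.

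Suppose that the two runs agree so far and that \eqref{eq:close} holds. Choose a basis of $V$ whose image under $a_N$ is orthonormal and whose first elements span the old queries. In this basis the answers for $N$ have identity covariance. For $N'$, the covariance differs by $O(\delta)$ in operator norm, and the mean differs by at most $\delta m^4$.

Suppose also that the old answers are within distance $m$ of their mean for $N$. This holds throughout the real run whenever $\|g\|_2\le m$. The two conditional laws then have means within $O(\delta m^4)$ and covariances within $O(\delta)$, and one of the covariances is the identity. Their total variation distance is $O(\delta(m^4+p))\le n^{-2}$.

Summing over the rounds, the two runs can be coupled to agree with probability $1-o(1)$. The ideal output lies in the set $\cA$ of Lemma~\ref{lem:deep} with probability at most $1/n$. On the other hand, $\mu'(\cA)=1-o(1)$ with probability $1-o(1)$. Averaging gives the required distribution.
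\end{proof}

\subsection{Section Summary}

For each design, the lower bound followed from writing the likelihood of the visible input in the form \eqref{eq:memory} and reading off its memory. The mask and the labels played no further role. For masking tasks, Theorem~\ref{thm:exact} and the algorithm of \cite{Auto} show that the exponent on bits is $1/2$ at unlimited precision as well.

\section{Conclusion}

This paper determined, up to a factor $n^{o(1)}$, how many forward passes generation requires under the best choice of tasks and masks. The answer is $\sqrt{n/(s+1)}$, where $s$ is the memory used to prepare the input. A tower of random codes shows that no family does better, and Keyed Block Tasks attain the bound.

The results concern worst-case distributions and optimal predictors. In particular, the optimal predictor for a Keyed Block Task decodes a random code, and we make no claim that a small network can learn it. Three questions remain open.

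\begin{enumerate}
\item Can the factor $(\log n)^{O(\log\log n)}$ be reduced to a fixed power of $\log n$? The proof loses a polylogarithmic factor in each tier.
\item Does the lower bound hold with exact outputs for all tasks of memory $s$? We proved this only for masking.
\item For which natural classes of distributions are there tasks of large memory that both accelerate generation and can be learned efficiently?
\end{enumerate}

\end{document}
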